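\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\begin{document}

\title{Connectivity Dynamics in an Excitatory Neural Field with Prescribed
Density: Conditions for Unique Background States and for the Fading of Engrams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the field theory of Gosselin and Lotz, external signals leave engrams:
groups of cells with modified connectivities. We ask whether the loop between
activity and connectivity can maintain an engram by itself. We study the
noise-free equations of the model for excitatory cells, with a prescribed
density of active cells and no pruning threshold. A network can have several
background states only if a homogeneous population of one of its cell types has
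several for some coupling. For the integrate-and-fire gain of the model, the
background state is unique and has no growing mode, for all kernels, delays and
plasticity constants. If, in addition, the kernel is symmetric and the two
plasticity traces obey one explicit inequality, every solution converges to this
state once the inputs settle. The inequality holds for traces with equal
constants, and places no bound on the coupling, the learning rate or the delays.
For the same gain and slow learning, feedback at most doubles the longest
relaxation time of the linear modes, and the factor two is optimal.
\end{abstract}

\section{Introduction}

A memory stored in plastic synapses is continually rewritten by the activity
that these synapses produce. It may be erased in this way, or it may be
restored. Gosselin and Lotz \cite{GL1} describe activities and connectivities by
two interacting fields. They obtain several background states, and argue that
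signals create connected groups of cells which persist for some time and can be
reactivated. Their computations combine the plasticity rule with a
self-consistent density of active cells and a threshold that prunes weak
connections. They do not determine which ingredient retains the information.

We isolate the first ingredient. \emph{Once the density of active cells is given,
can the feedback between activity and connectivity keep an engram forever? If
not, by how much can it delay its loss?} One might expect permanent memory. The
rule strengthens the synapses that enter the more active cell of a pair, which
makes that cell more active still. One might also expect oscillations, because
the loop contains delays, several relaxation stages and feedback of both signs.

We work throughout with excitatory cells, a prescribed density, no noise and no
pruning. In this setting we obtain four results.

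The first is static. A one-variable test on each cell decides whether the
background state is unique on all networks built from those cells
(Theorem~\ref{t1}). The integrate-and-fire gain of \cite{GL1} passes the test
for all plasticity constants.

The second, and main, result concerns the full nonlinear system, with its delays
and its four synaptic variables (Theorem~\ref{t2}). Take the gain of \cite{GL1}
and any symmetric kernel. Suppose that $a_C\le a_D+Y_0$, where $a_C$ and $a_D$
are the activities at which the two traces are half saturated and $Y_0$ is the
lowest spontaneous activity. Then every solution returns to the same background
state, whatever signals were applied. The coupling, the learning rate and the
delays may be arbitrarily large.

The third concerns the linear modes for the same gain, on any kernel and for any
traces. All modes decay (Theorem~\ref{t3}). For slow learning, none lives more
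than twice as long as the slowest synapse would with its two cells held at
constant rates, and the factor two cannot be lowered (Theorem~\ref{t4}).

The fourth shows that a steep gain does not help when the traces are saturated,
transmission is instantaneous and the kernel is symmetric. A relative entropy of
the engram then decays at a rate that depends only on the learning rate and on
$Y_0$ (Theorem~\ref{t5}).

Section 2 discusses earlier work. Part I (Section 3) sets out the equations.
Part II (Section 4) counts the background states. Part III treats the dynamics:
the return to the background in Section 5, the linear modes in Section 6,
saturated traces in Section 7, and conventional firing-rate equations in
Section 8. Section 9 lists what remains open. The longer proofs are in the
appendices.

\section{Literature review}

Our equations come from \cite{GL1}. Its sequels \cite{GL2} expand the
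connectivity field around a chosen background and build effective theories of
collective states. The treatment there is perturbative, and we know of no theorem
on uniqueness or global attraction for this system.

A second line of work concerns weight-dependent plasticity. Rubin, Lee and
Sompolinsky \cite{RLS} found that the equilibrium of a multiplicative rule is
largely insensitive to firing rates. Chen and Jasnow \cite{CJ} studied a related
rule with saturating traces, and tested the stability of one synapse in a
homogeneous mean field. The short retention of bounded or weight-dependent
synapses is analysed in \cite{FA,BR}. The idea that such rules forget is
therefore not new. What we add is control of the recurrent feedback in
inhomogeneous networks of any size and strength.

The closest rigorous results concern Hebbian rules with linear decay. Dong and
Hopfield \cite{DH} gave a Lyapunov function for symmetric weights. The uniqueness
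and stability criteria of Galtier, Faugeras and Bressloff \cite{GFB}, and the
contractivity tests of Centorrino, Bullo and Russo \cite{CBR}, require the decay
rates to dominate the interactions. Contraction under anti-Hebbian learning is
studied in \cite{KLSM}. Gong, Chen and Ching \cite{GCC} go beyond weak coupling
for two neurons. These results do not apply to the rule considered here. Its
weights are not symmetric even when the kernel is, and it acts through delays
and auxiliary traces.

We borrow several tools. The static comparison follows the pattern of
Krasnosel'skii's argument for concave operators \cite{Kr}, in a coordinate
adapted to the rule. Bounding upper and lower limits by each other is the method
of fluctuations (see \cite{Zh}), which is close to the monotone embedding of
\cite{ESS}. We take these limits in the sense of Barles and Perthame \cite{BP}.
The saturated equilibrium has the form of the Bradley--Terry model \cite{BT}. The
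main new step pairs the upper bound for a synapse with the lower bound for the
reverse synapse. The kernel then cancels exactly.

\part*{Part I. The system of activities and connectivities}

\section{Dynamic equations}

\subsection{Variables and equations}

The thread is a compact metric space $X$ with a finite Borel measure $dZ$. It may
be a continuous region or a finite set of cells. The kernel $K(Z,Z')\ge0$ and the
delay $d(Z,Z')\ge0$, from $Z'$ to $Z$, are continuous. We assume
$\int K(Z,Z')\,dZ'>0$ for every $Z$.

Time is written $\theta$. The density of active cells $n(\theta,Z)$ is continuous
and lies between two positive constants. The external current $J(\theta,Z)$ is
continuous, with values in a compact interval $\mathcal J$. The firing rate is
$\omega(\theta,Z)$, and
\[
Y=n\omega,\qquad Y'=Y\big(\theta-d(Z,Z'),Z'\big).
\]
A prime always refers to the point $Z'$. The system is
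\begin{align}
\omega&=F(J,I),\qquad \omega I=S:=\int K\,v\,Y'\,dZ',\label{act}\\
\partial_\theta C&=\alpha_C\big[(1-C)Y'-a_CC\big],\qquad
\partial_\theta D=\alpha_D\big[(1-D)Y-a_DD\big],\label{tr}\\
\partial_\theta w&=\rho\big[(1-w)\,CY-w\,DY'\big],\qquad
\tau\,\partial_\theta v=w-v.\label{con}
\end{align}
Here $\alpha_C,\alpha_D,\rho,\tau>0$ and $a_C,a_D\ge0$. The recurrent current
$I$ and the trace $D$ depend on $(\theta,Z)$. The trace $C$ and the
connectivities $w,v$ depend on $(\theta,Z,Z')$.

These are the activity equation and the four drifts of
\cite[Section 5.3]{GL1}, written in physical time, with the choice
$h_C(\omega)=h_D(\omega)=\omega$ made in that paper. In its notation,
\[
n=|\Psi|^2,\quad w=\frac{\hat T}{h},\quad v=\frac{T}{\lambda\tau h},\quad
K=\frac{\kappa\lambda\tau}{N}\,h,\quad
a_C=\frac1{\alpha_C\tau_C},\quad a_D=\frac1{\alpha_D\tau_D}.
\]
Its kernel $h=\exp(-|Z-Z'|/\nu c)$ is symmetric, and $d=|Z-Z'|/c$. We say that the
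traces are \emph{instantaneous} when (\ref{tr}) is replaced by
\begin{equation}
C=\frac{Y'}{a_C+Y'},\qquad D=\frac{Y}{a_D+Y}.\label{inst}
\end{equation}

Initial data consist of a positive continuous history of $\omega$ on
$[-\max d,0]\times X$ and continuous values of $C,D,w,v$ in $[0,1]$, such that
(\ref{act}) holds at $\theta=0$. Appendix 1 shows that they determine a unique
continuous solution for all $\theta\ge0$. Along it, $\omega$ stays between two
positive constants and $C,D,w,v$ stay in $[0,1]$.

\subsection{The gain}

The gain $F$ is positive and $C^1$ on $\mathcal J\times[0,\infty)$, with
$\partial_IF>0$ for $I>0$. We measure its steepness by the condition
\[
(H_p)\qquad \epsilon:=\frac{I\,\partial_IF}{F}<p
\quad\text{for all }J\in\mathcal J,\ I>0.
\]
The integrate-and-fire gain of \cite[Section 4.1]{GL1} is
\begin{equation}
F(J,I)=\frac{\sqrt{J+I}}{\arctan\big(b\sqrt{J+I}\big)},\qquad b>0,\quad J\ge0,
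\label{qif}
\end{equation}
extended smoothly by $F(0,0)=1/b$. With $u=b\sqrt{J+I}$,
\[
\epsilon=\frac{I}{2(J+I)}\left(1-\frac{u}{(1+u^2)\arctan u}\right).
\]
Thus (\ref{qif}) satisfies $(H_{1/2})$, and $\epsilon\to1/2$ as $I\to\infty$. For
$J>0$ the power gain $(J+I)^p$ satisfies $(H_p)$. This includes the linear gain,
which \cite{GL1} also uses.

\subsection{Scope of the model}

We have set the noise variances to zero and omitted the pruning threshold of
\cite[Section 8.3]{GL1}. We do not treat inhibition. The density $n$ is an input,
as it is in \cite[Section 16.1]{GL1}, where it is computed from the background
before the signal. Our static results apply to each positive continuous density
that a self-consistent calculation may produce.

\part*{Part II. Structural aspects: the number of background states}

\section{Static background states}

\subsection{General equations}

Let $n$ and $J$ be independent of time. A \emph{background state} is a continuous
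time-independent solution. Put $s=a_C+a_D$. In a background state the traces are
given by (\ref{inst}), and
\begin{equation}
v=w=\frac{a_D+Y}{s+Y+Y'},\qquad
I=n\int K\,\frac{(a_D+Y)\,Y'}{Y\,(s+Y+Y')}\,dZ',\qquad Y=nF(J,I).\label{st}
\end{equation}
The first formula is the average connectivity of \cite[Section 9.2]{GL1}.

A homogeneous population is described by a thread with one point, of mass one.
Then $Y'=Y$, and (\ref{st}) reads $\Theta(I)=nK$. For a cell $Z$ of any thread we
define the corresponding function
\begin{equation}
\Theta_Z(I)=I\,\frac{s+2Y}{a_D+Y},\qquad Y=n(Z)F(J(Z),I).\label{th}
\end{equation}

\subsection{Criterion for uniqueness}

The next result, proved in Appendix 2, shows that no choice of architecture
creates multiplicity from cells that lack it.

\begin{theorem}\label{t1}
A background state always exists. If $\Theta_Z$ is strictly increasing for every
$Z$, it is unique for every kernel $K$, symmetric or not. If some $\Theta_Z$ is
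not strictly increasing, the homogeneous population of that cell has at least two
background states for some $K>0$.
\end{theorem}

\subsection{Particular case: gains of bounded steepness}

Differentiating (\ref{th}) gives
\begin{equation}
\frac{d\log\Theta_Z}{d\log I}=1-\epsilon\,\chi(Y),\qquad
\chi(Y)=\frac{Y}{a_D+Y}-\frac{2Y}{s+2Y}
=\frac{(a_C-a_D)\,Y}{(a_D+Y)(s+2Y)}.\label{chi}
\end{equation}

\begin{corollary}\label{c1}
The background state is unique if $a_C\le a_D$, for every gain. It is unique under
$(H_1)$, for all $a_C,a_D$. For $p>1$ and $a_D>0$, it is unique for all networks,
densities and gains satisfying $(H_p)$ if and only if
\begin{equation}
\frac{a_C}{a_D}\le2\left(\frac{p+1}{p-1}\right)^2-1.\label{thr}
\end{equation}
\end{corollary}

\begin{proof}
We always have $\chi<1$, and $\chi\le0$ if $a_C\le a_D$. This gives the first two
claims. If $a_C>a_D>0$, the maximum of $\chi$ is attained at $Y=\sqrt{a_Ds/2}$
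and equals
\[
\chi_*=\frac{\sqrt{s}-\sqrt{2a_D}}{\sqrt{s}+\sqrt{2a_D}}.
\]
Condition (\ref{thr}) says that $p\chi_*\le1$, which makes (\ref{chi}) positive.
If $p\chi_*>1$, take $F=(J+I)^p$ with $J>0$ small, and choose $n$ so that $I=1$
gives $Y=\sqrt{a_Ds/2}$. Then $\epsilon\chi>1$ at $I=1$, and $\Theta$ decreases
there.
\end{proof}

For example, a quadratic gain needs $a_C>17a_D$ before any network can have two
background states. For the gain (\ref{qif}), distinct background states with the
same kernel and current must have distinct densities.

\part*{Part III. Dynamic aspects: the fading of engrams}

Uniqueness alone does not exclude memory. An engram could survive in an
oscillation or a travelling wave, or it could decay extremely slowly. We now
examine these possibilities.

\section{Return to the background after external signals}

We allow arbitrary signals, provided that they settle: $n(\theta,\cdot)$ and
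$J(\theta,\cdot)$ converge uniformly to limits $n(Z)$ and $J(Z)$. The lowest
activity of the uncoupled cells is then
\[
Y_0=\min_Z\,n(Z)F(J(Z),0)>0.
\]

\begin{theorem}\label{t2}
Suppose that $n$ and $J$ settle and that one of the following holds.
\begin{enumerate}
\item[(a)] The traces obey (\ref{tr}), $K$ is symmetric, and $F$ satisfies $(H_p)$
with
\begin{equation}
p\left(1+\frac{\max(a_C,a_D)}{a_D+Y_0}\right)\le1.\label{cond}
\end{equation}
\item[(b)] The traces are instantaneous, $K$ is symmetric, and $F$ satisfies
$(H_1)$.
\item[(c)] The traces are instantaneous and $F$ satisfies $(H_{1/2})$.
\end{enumerate}
Then every solution converges uniformly to the unique background state of the
limiting density and current.
\end{theorem}

No case restricts the size of $K$, the delays, or the constants $\rho$ and $\tau$.
The delays need not be symmetric. By Corollary~\ref{c1}, the exponent $1$ in (b)
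cannot be increased. For the gain (\ref{qif}), condition (\ref{cond}) becomes
\begin{equation}
a_C\le a_D+Y_0.\label{simple}
\end{equation}
This covers equal trace constants, and also constants that are small compared with
the spontaneous activity. The explicit computations of \cite[Appendix 3]{GL1}
assume $a_C\simeq a_D\ll1$.

Under these hypotheses, two copies of a network that have received different
signals end with the same connectivities, provided that their inputs have the same
limits. No oscillation or wave persists.

The proof is in Appendix 3. Its mechanism is easiest to see for $a_C=a_D=0$ and
$n=1$. Let $M,m$ be the upper and lower limits of $Y$, and $I^+,I^-$ those of $I$.
The equations imply
\[
m\,I^+\le\int K\,\frac{mM'}{M+m'}\,dZ',\qquad
M\,I^-\ge\int K\,\frac{Mm'}{m+M'}\,dZ'.
\]
Exchanging $Z$ and $Z'$ turns one integrand into the other, so that
$\int(mI^+-MI^-)\,dZ\le0$. On the other hand, $(H_1)$ gives $I^+/I^->M/m$
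wherever $M>m$. Hence $M=m$ almost everywhere.

\section{Fluctuations around a background state}

\subsection{Absence of growing modes}

Fix static $n,J$ and a background state of (\ref{act})--(\ref{con}). Pairs outside
the closure $E$ of $\{K>0\}$ affect no cell, and we discard them. A \emph{mode}
with exponent $z\in\mathbb C$ is a nonzero solution of the linearised equations
equal to $e^{z\theta}$ times a continuous profile. At this level neither symmetry
nor (\ref{cond}) is needed.

\begin{theorem}\label{t3}
Under $(H_1)$ every mode has $\re z<0$, for all kernels, delays and plasticity
constants. For each $p>1$ there is a network satisfying $(H_p)$ with a growing
mode.
\end{theorem}

\subsection{Lifetime of an engram}

If its two cells and their traces are held at their background values, the
variable $w$ of a synapse relaxes at the rate
\[
r(Z,Z')=\rho\,(CY+DY').
\]
Let $r_*=\min_Er$. For slow learning, $1/r_*$ is the longest relaxation time in
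the absence of feedback. The background state does not depend on $\rho$.

\begin{theorem}\label{t4}
Assume $(H_p)$ with $1/2\le p<1$, and fix all data except $\rho$. There is
$\rho_0>0$ such that, for $\rho<\rho_0$, every mode satisfies
\[
\re z<-(1-p)\,r_*.
\]
For the gain (\ref{qif}), every mode therefore has lifetime $1/|\re z|<2/r_*$.
Over all kernels and trace constants, the constant $1-p$ is optimal, and so is the
factor $2$ for the gain (\ref{qif}).
\end{theorem}

Both theorems are proved in Appendix 4. The threshold $\rho_0$ depends on the
network, but the factor does not.

\section{Particular case: saturated traces and arbitrary gain}

Take $a_C=a_D=0$ and $C=D=1$. Let transmission be instantaneous, so that $d=0$ and
$v=w$. Let $K$ be symmetric. Equation (\ref{con}) becomes
\begin{equation}
\partial_\theta w=\rho\,(Y+Y')(g-w),\qquad g=\frac{Y}{Y+Y'}.\label{sat}
\end{equation}
It preserves the conditions
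\begin{equation}
0<w<1,\qquad w(Z,Z')+w(Z',Z)=1,\label{comp}
\end{equation}
whatever the activities. They hold in a background state, and hence after any
stimulation of that state.

Once the stimulation is over, $n$ and $J$ are static. Write
$x(u)=\log\big(nF(J,u)\big)$ and $\sigma=n\int K(1-w)\,dZ'$. For a continuous
current $I\ge0$, form $Y=nF(J,I)$ and $g$, and define
\begin{equation}
\mathcal H(w\,|\,I)=\iint K\,w\log\frac wg\,dZ\,dZ'
+\int\frac1n\int_I^{\sigma}\big(x(u)-x(I)\big)\,du\,dZ.\label{H}
\end{equation}
Let $(w_*,I_*)$ be the background state, which is unique by Corollary~\ref{c1}.
Appendix 5 proves the following estimate.

\begin{theorem}\label{t5}
In this setting, for every gain and every solution satisfying (\ref{comp}),
\[
\iint K\,\big(w(\theta)-w_*\big)^2\,dZ\,dZ'\le\mathcal H\big(w(\theta)\,|\,I_*\big)
\le e^{-\rho Y_0\theta}\,\mathcal H\big(w(0)\,|\,I_*\big).
\]
\end{theorem}

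The rate $\rho Y_0$ is independent of the kernel, of the size of the engram and of
the steepness of the gain.

\section{Generalization: conventional rate equations}

In (\ref{act}) the input $S$ is divided by the rate of the receiving cell. This
feature of \cite{GL1} can be absorbed in the gain. Since $I\mapsto IF(J,I)$ is an
increasing diffeomorphism of $[0,\infty)$, equation (\ref{act}) is equivalent to
$\omega=f(J,S)$, where
\begin{equation}
f\big(J,IF(J,I)\big)=F(J,I),\qquad
\frac{S\,\partial_Sf}{f}=\frac{\epsilon}{1+\epsilon}.\label{f}
\end{equation}
Conversely, let $f=(J+S)^\gamma$ with $J>0$ and $0<\gamma<1$. Then $S\mapsto S/f$
is an increasing diffeomorphism of $[0,\infty)$. So $f$ comes from a gain $F$, and
this gain satisfies $(H_p)$ with $p=\gamma/(1-\gamma)$.

\begin{corollary}
Replace (\ref{act}) by the rate equation
\[
\tau_0\,\partial_\theta\omega=-\omega+\Big(J+\int K\,v\,Y'\,dZ'\Big)^{\gamma},
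\qquad\tau_0\ge0.
\]
Theorems \ref{t1} and \ref{t2}, and the first assertion of Theorem~\ref{t3}, remain
true with $p=\gamma/(1-\gamma)$. In particular, every network with a symmetric
kernel, instantaneous traces and settling inputs converges to a unique background
state if $\gamma\le1/2$. This fails for every $\gamma\in(1/2,1)$.
\end{corollary}

\begin{proof}
The static equations are unchanged. For $\tau_0>0$ the system is an ordinary delay
equation, and the interval $[\omega_-,\omega_+]$ of Appendix 1 is invariant.
Appendix 3 uses the activity equation only through (\ref{lim}), which now follows
from Lemma~\ref{relax}. In Appendix 4 the left side of (\ref{mode}) is multiplied
by $1+\tau_0z$, whose real part is at least $1$ when $\re z\ge0$, so
(\ref{max}) still holds for such $z$. Finally, if $\gamma>1/2$ then $\epsilon>1$
for large $S$. Choosing $a_D\ll Y\ll a_C$ gives $\epsilon\chi>1$, and
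Theorem~\ref{t1} gives several background states.
\end{proof}

The critical case $\gamma=1/2$ is the usual square-root response of a quadratic
integrate-and-fire neuron.

\section{Conclusion}

With the gain and kernel of \cite{GL1}, and under (\ref{simple}), the loop between
activity and connectivity forgets every signal. The limiting connectivities are
determined by the limiting density and current. A permanent engram or a persistent
wave in that regime must therefore rely on something outside the loop, such as the
dynamics of the density, pruning, noise or inhibition. For slow learning,
reverberation extends the life of a small engram by at most a factor two.

We have not proved nonlinear convergence for dynamic traces when $K$ is not
symmetric or when (\ref{cond}) fails. Under $(H_1)$ the background state is still
unique in those cases and has no growing mode, but an oscillating attractor far
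from it is not excluded. Inputs that never settle are also outside our results.

\section*{Appendix 1. Existence and bounds for solutions}

Let $k=\sup n\cdot\max_Z\int K\,dZ'$. Choose $0<\omega_-\le\omega_+$ that bound the
initial history, with $\omega_-\le\min_JF(J,0)$ and $\omega_+\ge\max_JF(J,k)$. For
$f$ defined by (\ref{f}),
\[
0\le S\le k\omega_+\quad\Longrightarrow\quad\omega_-\le f(J,S)\le\omega_+.
\]
Indeed, $f>\omega_+$ would give $I=S/f\le k$, and so $f=F(J,I)\le\omega_+$.

Suppose the solution is known up to time $\theta_0$. Consider the continuous
extensions of $\omega$ to $[\theta_0,\theta_0+\delta]\times X$ with values in
$[\omega_-,\omega_+]$. They form a complete space for the distance
$\sup|\log\omega_1-\log\omega_2|$. Given an extension, solve the linear equations
(\ref{tr}), or use (\ref{inst}), and then solve (\ref{con}). These equations
preserve $[0,1]$. The function $f(J,S)$ is again such an extension.

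Take two extensions at distance $\eta$. For fixed $v$, their inputs $S$ differ by a
factor of at most $e^\eta$. By (\ref{f}), the values of $\log f$ then differ by at
most $c_0\eta$, where $c_0<1$ is the maximum of $\epsilon/(1+\epsilon)$ on the
compact range involved. By Gronwall's inequality the two functions $v$ differ by
$O(\delta\eta)$, which changes $\log f$ by $O(\delta\eta)$. The map is thus a
contraction for a value of $\delta$ independent of $\theta_0$. This gives a global
solution with the stated bounds. Since $\omega_+$ may be enlarged, it is unique
among continuous solutions. The argument also applies when $v=w$.

\section*{Appendix 2. Proof of Theorem \ref{t1}}

\subsection*{Existence}

Put
\[
q(x,y)=\Big(1+\frac{a_D}{x}\Big)\frac{y}{s+x+y}.
\]
This function is positive, decreasing in $x$, and at most $y/x$. Let
$I_1=\max_Zn\int K\,dZ'$ and $Y_1=\max_ZnF(J,I_1)$. For
$y\in C(X,[Y_0,Y_1])$ and each $Z$, the equation
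\[
I-n\int K\,q\big(nF(J,I),y(Z')\big)\,dZ'=0
\]
has a unique root $I>0$, because its left side is negative at $0$ and has slope at
least $1$. Set $\tilde y=nF(J,I)\ge Y_0$. If $\tilde y>Y_1$ at some point, then
$q\le1$ there, so $I\le I_1$ and $\tilde y\le Y_1$. Hence $\tilde y$ takes values
in $[Y_0,Y_1]$.

The roots are bounded by $I_1Y_1/Y_0$. The slope bound and the uniform continuity
of the data show that $y\mapsto\tilde y$ is continuous and has an equicontinuous
image. Schauder's theorem gives a fixed point, which solves (\ref{st}).

\subsection*{Uniqueness}

Equation (\ref{st}) can be written
\begin{equation}
\Theta_Z(I)=n\int K\,Q(Y,Y')\,dZ',\qquad
Q(x,y)=\frac{y\,(s+2x)}{x\,(s+x+y)}.\label{Q}
\end{equation}
We use the coordinate
\[
\ell(x)=\log\frac{x}{\sqrt{s+2x}},\qquad x\,\frac{d\ell}{dx}=\frac{s+x}{s+2x},
\]
which is an increasing bijection from $(0,\infty)$ onto $\mathbb R$. We have
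\[
y\,\partial_y\log Q=\frac{s+x}{s+x+y}>0,\qquad
x\,\partial_x\log Q=-\frac{s}{s+2x}-\frac{x}{s+x+y}.
\]
Multiply these by $\frac{s+2y}{s+y}$ and $\frac{s+2x}{s+x}$ respectively, and add:
\begin{equation}
\Big(\frac{\partial}{\partial\ell(x)}+\frac{\partial}{\partial\ell(y)}\Big)\log Q
=-\frac{s\,(x-y)^2}{(s+x)(s+y)(s+x+y)}\le0.\label{diag}
\end{equation}

Let $Y$ and $\tilde Y$ be distinct background activities. After exchanging them if
necessary, $t=\max\big(\ell(\tilde Y)-\ell(Y)\big)$ is positive. Let it be attained
at $Z$. For any $Z'$, we pass from $(Y(Z),Y(Z'))$ to $(\tilde Y(Z),\tilde Y(Z'))$ by
adding $t$ to both coordinates $\ell$ and then lowering the second. Neither step
increases $Q$, by (\ref{diag}) and the monotonicity in $y$. Thus (\ref{Q}) gives
$\Theta_Z(\tilde I(Z))\le\Theta_Z(I(Z))$. But $\tilde I(Z)>I(Z)$, which contradicts
the strict monotonicity of $\Theta_Z$.

\subsection*{Converse}

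The function $\Theta_Z$ is continuous, vanishes at $0$ and is positive elsewhere.
If it is not strictly increasing, it takes some positive value twice. Choose $nK$
equal to that value. \qed

\section*{Appendix 3. Proof of Theorem \ref{t2}}

\subsection*{Upper and lower limits}

For a bounded function $u(\theta,x)$, with $x$ in a compact metric space, put
\[
\overline u(x)=\limsup_{\theta\to\infty,\ x_1\to x}u(\theta,x_1),\qquad
\underline u(x)=\liminf_{\theta\to\infty,\ x_1\to x}u(\theta,x_1),
\]
where $x_1=x$ is allowed. These functions are upper and lower semicontinuous
respectively, and hence measurable. If they agree everywhere, their common value is
continuous and, by compactness, $u$ converges to it uniformly.

\begin{lemma}\label{relax}
Suppose that $\partial_\theta u=c\,(g-u)$ for large $\theta$, with $u,g$ bounded
and $c(\theta,x)\ge c_0>0$. Then
$\underline g\le\underline u\le\overline u\le\overline g$.
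\end{lemma}

\begin{proof}
Fix $x$ and $\eta>0$. At large times, $g\le\overline g(x)+\eta$ on a neighbourhood
of $x$. The positive part of $u-\overline g(x)-\eta$ then decays at least as fast
as $e^{-c_0\theta}$, uniformly on that neighbourhood. The lower bound is proved in
the same way.
\end{proof}

From now on $n$ and $J$ denote their limits. Define
\[
M=\overline Y=n\overline\omega,\qquad m=\underline Y=n\underline\omega,\qquad
R=M/m\ge1.
\]
Since $\omega=f(J,S)$, and $f$ is continuous and increasing in $S$,
\begin{equation}
f(J,\underline S)\le\underline\omega\le\overline\omega\le f(J,\overline S).
\label{lim}
\end{equation}
In particular $m\ge Y_0$. The delays are bounded, so the upper and lower limits of
the delayed activity $Y'$ lie in $[m',M']$.

\subsection*{First step: bounds on the connectivities}

Lemma~\ref{relax}, applied to (\ref{tr}), gives
\[
\frac{m}{a_D+m}\le\underline D\le\overline D\le\frac{M}{a_D+M},
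\]
and the same bounds for $C$ with $a_C,m',M'$. By compactness, both traces are
eventually bounded away from $0$. The limits of $Y/D$ lie in $[U^-(Z),U^+(Z)]$ and
those of $Y'/C$ lie in $[V^-(Z'),V^+(Z')]$, where in case (a)
\[
U^+=R\,(a_D+m),\quad U^-=\frac{a_D+M}{R},\quad
V^+=R\,(a_C+m),\quad V^-=\frac{a_C+M}{R}.
\]
In cases (b) and (c), formula (\ref{inst}) lets us take instead
\[
U^+=a_D+M,\quad U^-=a_D+m,\quad V^+=a_C+M,\quad V^-=a_C+m.
\]
The variable $w$ relaxes at the rate $\rho(CY+DY')$ towards
$(Y/D)/(Y/D+Y'/C)$, and $v$ relaxes towards $w$. By Lemma~\ref{relax}, the limits of
both lie between $w^-$ and $w^+$, where
\begin{equation}
w^\pm(Z,Z')=\frac{U^\pm(Z)}{U^\pm(Z)+V^\mp(Z')},\qquad
\frac{w^+}{w^-}\le\frac{U^+(Z)}{U^-(Z)}\,\frac{V^+(Z')}{V^-(Z')}.\label{wpm}
\end{equation}

\subsection*{Second step: bounds on the currents}

Fatou's lemma and the uniform continuity of $K$ give
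\[
\overline S\le\int Kw^+M'\,dZ',\qquad\underline S\ge\int Kw^-m'\,dZ'>0.
\]
By (\ref{lim}) we can define bounded measurable functions $I^\pm$ by
$\overline\omega=F(J,I^+)$ and $\underline\omega=F(J,I^-)$. By (\ref{f}) they
satisfy $\overline\omega I^+\le\overline S$ and
$\underline\omega I^-\ge\underline S$. Therefore $I^+\ge I^->0$ and
\begin{equation}
MI^+\le n\int Kw^+M'\,dZ',\qquad mI^-\ge n\int Kw^-m'\,dZ'.\label{cur}
\end{equation}
Integrating $(H_p)$ from $I^-$ to $I^+$ gives
\begin{equation}
I^+/I^->R^{1/p}\quad\text{wherever }R>1.\label{gap}
\end{equation}

This settles case (c). The function $R$ is upper semicontinuous, so it attains its
maximum $R_*$ at some point. Each of $U^+/U^-$, $V^+/V^-$ and $M/m$ is at most $R_*$
everywhere. At that point, (\ref{wpm}) and (\ref{cur}) give
$R_*I^+/I^-\le R_*^3$. By (\ref{gap}) with $p=1/2$, we have $R_*=1$.

\subsection*{Third step: comparison with the reverse synapse}

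In cases (a) and (b) we claim that there is a constant $\beta\ge0$ such that
\begin{align}
V^+(Z)+U^-(Z')&\le(RR')^{\beta}\,\big(U^+(Z)+V^-(Z')\big),\label{den}\\
R^{2\beta}\,U^+/U^-&\le R^{1/p}.\label{rat}
\end{align}
In case (b), take $\beta=0$ and $p=1$. Both sides of (\ref{den}) equal $s+M+m'$,
and (\ref{rat}) is clear.

In case (a), take
\[
2\beta=\frac{\max(a_C-a_D,0)}{a_D+Y_0}.
\]
We have
\[
\big(V^+(Z)+U^-(Z')\big)-\big(U^+(Z)+V^-(Z')\big)=(a_C-a_D)\,(R-1/R').
\]
This proves (\ref{den}) if $a_C\le a_D$. If $a_C>a_D$, then
$U^+(Z)+V^-(Z')\ge(a_D+Y_0)(R+1/R')$. The ratio of the two sums is therefore at most
\[
1+2\beta\,\frac{RR'-1}{RR'+1}\le1+\beta\log(RR')\le(RR')^\beta.
\]
For (\ref{rat}), put $t=m/(a_D+m)\in(0,1]$. Concavity of $R\mapsto R^t$ gives
\[
\frac{a_D+M}{a_D+m}=1+t(R-1)\ge R^t.
\]
Since $m\ge Y_0$, it follows that
\[
\frac{U^+}{U^-}=R^2\,\frac{a_D+m}{a_D+M}\le R^{2-t}\le R^{1+a_D/(a_D+Y_0)}.
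\]
Now (\ref{rat}) follows from (\ref{cond}).

\subsection*{Fourth step: cancellation of the kernel}

Define the bounded measurable function
\[
P(Z,Z')=K(Z,Z')\,\frac{m(Z)\,M(Z')\,R(Z')^\beta}{V^+(Z)+U^-(Z')}.
\]
The first inequality of (\ref{cur}), together with (\ref{den}), gives
\[
\Big(\frac{mM}{n}\,\frac{I^+}{U^+R^\beta}\Big)(Z)\le\int P(Z,Z')\,dZ'.
\]
The second inequality of (\ref{cur}), written at the point $Z'$, together with the
symmetry of $K$, gives
\[
\Big(\frac{mM}{n}\,\frac{I^-R^\beta}{U^-}\Big)(Z')\ge\int P(Z,Z')\,dZ.
\]
By Fubini's theorem,
\[
\int\frac{mM}{n}\Big(\frac{I^+}{U^+R^\beta}-\frac{I^-R^\beta}{U^-}\Big)\,dZ\le0.
\]
The integrand vanishes where $R=1$. It is positive where $R>1$, by (\ref{gap}) and
(\ref{rat}). Hence $R=1$ almost everywhere.

Now fix any $Z$. For almost every $Z'$ we have $M'=m'$ and $V^+(Z')=V^-(Z')$. So
(\ref{wpm}), (\ref{cur}) and (\ref{rat}) give $RI^+/I^-\le U^+/U^-\le R^{1/p}$ at
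$Z$. By (\ref{gap}), $R(Z)=1$.

In all three cases $M=m$ everywhere. By the first step, the upper and lower limits
of $C,D,w,v$ also agree, and all variables converge uniformly. The limits satisfy
(\ref{inst}) and (\ref{st}), by (\ref{wpm}) and (\ref{cur}). In each case $(H_1)$
holds, so this background state is unique by Corollary~\ref{c1}. \qed

\section*{Appendix 4. Proofs of Theorems \ref{t3} and \ref{t4}}

\subsection*{Equation for the modes}

Write $\xi=\delta Y/Y$ for the profile of a mode, and $\xi'=e^{-zd}\xi(Z')$.
Linearising (\ref{tr}) and (\ref{con}) gives
\begin{gather*}
\big(z+\alpha_C(a_C+Y')\big)\frac{\delta C}{C}=\alpha_Ca_C\,\xi',\qquad
\big(z+\alpha_D(a_D+Y)\big)\frac{\delta D}{D}=\alpha_Da_D\,\xi,\\
(z+r)\frac{\delta w}{w}
=(1-w)\,r\Big(\xi+\frac{\delta C}{C}-\xi'-\frac{\delta D}{D}\Big),\qquad
(1+\tau z)\,\delta v=\delta w.
\end{gather*}
For all $z$ considered below, the four factors on the left have positive real part.
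Hence $\xi\not\equiv0$, and $\delta v/v=L\,(A\xi-B\xi')$ with
\begin{gather*}
A=1-\frac{\alpha_Da_D}{z+\alpha_D(a_D+Y)},\qquad
B=1-\frac{\alpha_Ca_C}{z+\alpha_C(a_C+Y')},\\
L=u_1u_2,\qquad u_1=\frac{(1-w)\,r}{z+r},\qquad u_2=\frac1{1+\tau z}.
\end{gather*}
Let $\pi_Z=KwY'\,dZ'/S$, which is a probability measure. By (\ref{f}), the
linearised activity equation is
\begin{equation}
\Big(1+\frac1\epsilon\Big)\xi(Z)
=\int\big[LA\,\xi(Z)+(1-LB)\,e^{-zd}\xi(Z')\big]\,d\pi_Z.\label{mode}
\end{equation}
Choose $Z$ where $|\xi|$ is largest, divide by $\xi(Z)$ and take real parts. There
is then a pair $(Z,Z')\in E$ at which
\begin{equation}
1+\frac1{\epsilon(Z)}\le\re(LA)+|1-LB|\,e^{-d\re z}.\label{max}
\end{equation}

Let $\mathbb D$ be the closed disc with diameter $[0,1]$. It consists of $0$ and the
numbers $1/\zeta$ with $\re\zeta\ge1$, and it is invariant under $u\mapsto1-u$.

\begin{lemma}\label{disc}
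If $A,B,u_1,u_2\in\mathbb D$ and $L=u_1u_2$, then $\re(LA)+|1-LB|\le2$.
\end{lemma}

\begin{proof}
We may assume $L\ne0$. With $\varphi_j=\arg u_j$ we have $|u_j|\le\cos\varphi_j$. So
$|L|\le\cos^2(\varphi/2)$, where $\varphi=\varphi_1+\varphi_2$. Put
$x=1-\frac12\re L\ge\frac12$ and $y=\frac12\im L$. Then
\[
y^2\le\tfrac14\sin^2\varphi\le\sin^2(\varphi/2)\le1-|L|,\qquad
|1-L/2|=\sqrt{x^2+y^2}\le x+y^2.
\]
Since $A$ and $B$ are within distance $\frac12$ of $\frac12$,
\[
\re(LA)+|1-LB|\le\tfrac12\re L+|1-L/2|+|L|\le1+y^2+|L|\le2.\qedhere
\]
\end{proof}

\subsection*{Decay of the modes}

If $\re z\ge0$, then $A,B,u_1,u_2\in\mathbb D$. By Lemma~\ref{disc}, the right side of
(\ref{max}) is at most $2$. Under $(H_1)$ the left side exceeds $2$. This proves the
first assertion of Theorem~\ref{t3}.

Suppose that the bound of Theorem~\ref{t4} fails. There are then $\rho_k\to0$ and
modes with $-(1-p)r_*\le\re z_k<0$. As $r_*$ is proportional to $\rho_k$, we have
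$\re z_k\to0$. For large $k$, the quantities $A,B,u_2$ are therefore defined and
bounded. Moreover $\re(z_k+r)\ge pr$, so $u_1\in p^{-1}\mathbb D$. Pass to a
subsequence along which the pair in (\ref{max}) and the value of $u_1$ converge, and
along which either $z_k\to0$ or $|z_k|$ is bounded below. The left side of
(\ref{max}) has a limit greater than $1+1/p$.

If $|z_k|$ is bounded below, then $u_1\to0$ and the right side tends to $1$. If
$z_k\to0$, then $u_2\to1$, and $A,B$ tend to real numbers in $[0,1]$. The limits of
$LA$ and $LB$ then lie in $p^{-1}\mathbb D$. Since $p\ge1/2$, this disc is contained
in $\{|1-u|\le1\}$. The right side thus has a limit at most $1/p+1$. Both cases
contradict (\ref{max}).

\subsection*{Optimality}

For a homogeneous population with $d=0$, equation (\ref{mode}) reduces to
\begin{equation}
\epsilon\,L\,(A-B)=1.\label{one}
\end{equation}
At $z=0$ the left side is
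\[
\epsilon\,\frac{a_C+Y}{s+2Y}\Big(\frac{Y}{a_D+Y}-\frac{Y}{a_C+Y}\Big)
=\epsilon\,\chi(Y),
\]
and it tends to $0$ as $z\to+\infty$. For any $I>0$, the choice $n=1$,
$K=\Theta(I)$ makes $I$ a background current. Take $a_D=\eta Y$ and $a_C=Y/\eta$.
Then $\chi(Y)\to1$ as $\eta\to0$. As $I\to\infty$, we have $\epsilon\to p$ for the
gain $(J+I)^p$, and $\epsilon\to1/2$ for the gain (\ref{qif}).

If $p>1$ we can thus arrange $\epsilon\chi>1$, and (\ref{one}) has a positive root.
This completes Theorem~\ref{t3}.

If $0<\epsilon\chi<1$, put $z=-tr$. As $\rho\to0$, the left side of (\ref{one}) tends
to $\epsilon\chi/(1-t)$, locally uniformly for $t\in[0,1)$. By the intermediate value
theorem there is a real mode with $z/r\to-(1-\epsilon\chi)$. The product
$\epsilon\chi$ can be taken arbitrarily close to $p$ for the power gain, and to $1/2$
for (\ref{qif}). This completes Theorem~\ref{t4}. \qed

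\section*{Appendix 5. Proof of Theorem \ref{t5}}

By (\ref{comp}) and the symmetry of $K$, the first term of (\ref{H}) equals
\[
\frac12\iint K\Big[w\log\frac wg+(1-w)\log\frac{1-w}{1-g}\Big]dZ\,dZ'.
\]
The bracket is convex in $w$, vanishes at $w=g$, and is at least $2(w-g)^2$ by
Pinsker's inequality. Since $x$ is increasing, the inner integral in the second term
of (\ref{H}) is nonnegative and convex in $\sigma$, and it vanishes at $\sigma=I$.
This proves that $\mathcal H\ge0$, and gives the first inequality of the theorem.

Next we separate the variables. Using (\ref{comp}) again,
\[
-\iint Kw\log g\,dZ\,dZ'=\frac12\iint K\log(Y+Y')\,dZ\,dZ'
-\int x(I)\Big(\int K\,dZ'-\frac{\sigma}{n}\Big)dZ.
\]
The only part that depends on both $w$ and $I$ is $\int\sigma x(I)/n\,dZ$. It
appears with the opposite sign in the second term of (\ref{H}). Hence
$\mathcal H(w\,|\,I)$ is a function of $w$ plus a function of $I$. In the background
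state, (\ref{st}) gives $w=g$ and $\sigma=I$, so $\mathcal H(w_*\,|\,I_*)=0$.
Therefore
\begin{equation}
\mathcal H(w\,|\,I)=\mathcal H(w\,|\,I_*)+\mathcal H(w_*\,|\,I)
\ge\mathcal H(w\,|\,I_*).\label{split}
\end{equation}

By (\ref{split}), to differentiate $\mathcal H(w(\theta)\,|\,I_*)$ at a given time we
may replace $I_*$ by the actual current $I$ at that time, held fixed. Equations
(\ref{act}) and (\ref{sat}) give
\[
\partial_\theta w=\rho\,(Y+Y')(g-w),\qquad
\partial_\theta\sigma=\rho\,Y\,(I-\sigma).
\]
A differentiable convex function $\phi$ with $\phi(a)=0$ satisfies
$(a-u)\,\partial_u\phi(u)\le-\phi(u)$. Apply this to both terms of $\mathcal H$, and
use $Y\ge Y_0$ and (\ref{split}):
\[
\frac{d}{d\theta}\mathcal H(w\,|\,I_*)\le-\rho Y_0\,\mathcal H(w\,|\,I)
\le-\rho Y_0\,\mathcal H(w\,|\,I_*).
\]
Integration gives the second inequality. \qed

\end{document}
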